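\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cA{{\cal A}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cI{{\cal I}}
\def\cJ{{\cal J}}
\def\cM{{\cal M}}
\def\cN{{\cal N}}
\def\cT{{\cal T}}
\def\ptbd{{\sc ptbd}}
\def\wtd{\widetilde}
\def\what{\widehat}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\allowdisplaybreaks
\numberwithin{equation}{section}

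\title{A Sequential NPDo Approach for Recovering Large Gaussian Tensor Blocks up to the Statistical Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Principal tensor block-diagonalization (\ptbd) is a nonconvex problem, and the NPDo iteration for it comes only with
guarantees of stationarity. This paper studies when local optimization finds the true blocks. The tensor has $m\ge3$
modes and consists of $t$ hidden Gaussian diagonal blocks of side $b$ plus Gaussian noise of level $\eta$.
We let $b\to\infty$ with $m$, $t$, and the ratio of the dimension to $b$ fixed.
Suppose that $\eta$ is bounded away from zero and $\eta=o(b^{(m-2)/4})$.
It is shown that, if the blocks are extracted one at a time, then with high probability every second-order stationary point
of every stage is close to a true block. Hence NPDo with any positive shift, started at random and applied sequentially,
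recovers all blocks and asymptotically attains the global maximum of \ptbd.
The upper limit on $\eta$ has the best possible order, since above it no method beats a random guess.
Extracting all blocks at once behaves differently. It has the same benign landscape when two blocks fill the space.
For every $t\ge3$, bounded $\eta$, and even $b$, however, it has spurious local maximizers with high probability.
For suitable $t$ and $b$, projective planes yield local maximizers that retain less than a fraction $t^{-(m-1)/2}$
of the signal.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $B$ be a real or complex $m$-mode tensor of size $n\times\cdots\times n$, where $m\ge3$.
The {\em principal tensor block-diagonalization\/} (\ptbd) of Li, Wang, and Yang \cite{liwy:2026} approximates $B$ by a
tensor that is block-diagonal in suitable orthonormal bases. It is an orthonormal version of the block term
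decomposition \cite{dela:2008}. With $t$ blocks of size $b\times\cdots\times b$, the problem is
\begin{equation}\label{eq:PTBD}
\max\ \Big\{f:=\sum_{s=1}^t\big\|B\times_1P_{1s}^{\HH}\times_2P_{2s}^{\HH}\cdots\times_mP_{ms}^{\HH}\big\|_{\F}^2\Big\},
\end{equation}
where each $P_{\ell s}$ is $n\times b$ and each $P_\ell=[P_{\ell1},\ldots,P_{\ell t}]$ has orthonormal columns.
The NPDo approach of \cite{liwy:2026} replaces $P_1,\ldots,P_m$ in turn by the orthonormal polar factor of the
corresponding partial gradient. The objective increases, and accumulation points are stationary under a rank condition.

Stationarity does not say that the computed blocks are related to the blocks hidden in the data. We study this question
in the random model used for the experiments of \cite[section~5]{liwy:2026}:
\begin{equation}\label{eq:model}
B=(T+\eta W)\times_1U_1\times_2U_2\cdots\times_mU_m,\qquad n=rb,\quad 1\le t\le r,\quad r\ge2.
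\end{equation}
Here $r$ is an integer, $T$ vanishes outside its $t$ leading diagonal blocks of size $b\times\cdots\times b$, and the
entries of these blocks and of $W$ are independent standard Gaussian variables. The unitary matrices $U_\ell$ are unknown
and independent of $T$ and $W$. {\em Throughout, $m,t,r$ are fixed and $b\to\infty$}, while $\eta$ may depend on $b$. Put
\begin{equation}\label{eq:lambda}
\lambda=(1+\eta^2)\,b^{1-m/2}.
\end{equation}
Our recovery results hold in the range
\begin{equation}\label{eq:range}
\eta\ge\eta_0\ \mbox{ for a fixed $\eta_0>0$},\qquad \eta=o\big(b^{(m-2)/4}\big),
\end{equation}
in which $\lambda\to0$. This range allows the noise to exceed the signal in the Frobenius norm by an unbounded factor.

{\bf Contributions.}
We prove the following for the model \eqref{eq:model}.
\begin{enumerate}[(1)]
\item Assume \eqref{eq:range}, and extract the blocks one at a time, each in the orthogonal complement of its predecessors.
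      With high probability, {\em every\/} choice of second-order stationary points recovers all $t$ blocks with relative
      error $O(\lambda)$ and solves \eqref{eq:PTBD} asymptotically (Theorem~\ref{thm:main}).
      NPDo with any positive shift reaches such points from almost every initial guess (Theorem~\ref{thm:cvg}).
\item If $\eta/b^{(m-2)/4}\to\infty$ and the $U_\ell$ are uniformly random, then no method is asymptotically better than
      a random guess (Theorem~\ref{thm:info}).
\item Under \eqref{eq:range}, the joint problem \eqref{eq:PTBD} has the same benign landscape if $t=r=2$
      (Theorem~\ref{thm:main}(c)). This fails for every $t\ge3$. For bounded $\eta$, each $d$-regular bipartite graph on
      $t+t$ vertices without 4-cycles, with $d\ge2$ dividing $b$, gives with high probability a local maximizer that
      retains only a fraction $d^{1-m}+o(1)$ of the signal (Theorem~\ref{thm:trap}).
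\end{enumerate}
The main obstacle in (1) is that the expected objective has degenerate stationary points, at which each true block is
cut into pieces. Its Hessian has no positive direction there, so concentration alone cannot exclude local maximizers
nearby. We show that the noise excludes them, because stationarity at such a point imposes more independent conditions
than there are parameters.

Section~\ref{sec:obj} contains the probabilistic estimates. Section~\ref{sec:seq} presents the sequential method and
locates its second-order stationary points. Convergence and the statistical limit are treated in section~\ref{sec:cvg},
where we also discuss earlier work. Spurious maximizers are constructed in section~\ref{sec:trap}, and
section~\ref{sec:concl} concludes.

{\bf Notation.}
The real and complex cases are treated together, with ``unitary'' and ``Hermitian'' read as ``orthogonal'' and
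``symmetric'' over $\bbR$. A standard Gaussian variable has mean $0$ and variance $1$, and is circular over $\bbC$.
The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$, and $\|\cdot\|_{\tr}$. We use the
normalized quantities
$$
\tau(X)=b^{-1}\tr(X),\qquad |X|_{\F}=b^{-1/2}\|X\|_{\F},\qquad |X|_{\tr}=b^{-1}\|X\|_{\tr}.
$$
For a tuple of matrices, $|\cdot|_{\F}^2$ is summed over its members. All projectors are orthogonal.
$E_i$ projects onto the $i$th group of $b$ coordinates, and $E_{\cI}=\sum_{i\in\cI}E_i$.
Positive constants $c,C$ and those in $O(\cdot)$ may depend on $m,t,r$ and on the stated bounds for $\eta$, but not on $b$.
``With high probability'' means with probability tending to $1$.
By unitary invariance we take $U_\ell=I$, except in Theorem~\ref{thm:info}.

\section{The Objective on Planted Tensors}\label{sec:obj}
For $n\times n$ matrices $X_\ell$, define the multilinear form
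$$
\cF(X_1,\ldots,X_m)=b^{-m}\langle B,\,B\times_1X_1\cdots\times_mX_m\rangle,
$$
where the inner product is linear in its second argument. With $\Pi_{\ell s}=P_{\ell s}P_{\ell s}^{\HH}$, the normalized
objective is
$$
F:=b^{-m}f=\sum_{s=1}^t\cF(\Pi_{1s},\ldots,\Pi_{ms}).
$$
The covariance of $B$ is $\Sigma=\sum_{i\le t}E_i^{\otimes m}+\eta^2I$. Hence
\begin{equation}\label{eq:split}
\cF(X_1,\ldots,X_m)=\sum_{i=1}^t\prod_{\ell=1}^m\tau(E_iX_\ell)+\eta^2\prod_{\ell=1}^m\tau(X_\ell)+\cN(X_1,\ldots,X_m),
\end{equation}
where $\cN$ is multilinear with mean zero.

\begin{lemma}\label{lm:unif}
With probability at least $1-e^{-b^2}$, for all $\ell$ and all $X_1,\ldots,X_m$,
\begin{equation}\label{eq:unif}
|\cN(X_1,\ldots,X_m)|\le C\lambda\,|X_\ell|_{\F}\prod_{\ell'\ne\ell}\|X_{\ell'}\|_2.
\end{equation}
Moreover, $\bbE\max\{|\cN(X_1,\ldots,X_m)|:\|X_\ell\|_2\le1\ \forall\ell\}=O(\lambda)$.
\end{lemma}

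\begin{proof}
Fix a tuple for which the norms on the right of \eqref{eq:unif} are at most $1$. Then $b^m\cN$ is a centered quadratic
form in standard Gaussian variables. Its matrix $A=\Sigma^{1/2}(X_1\otimes\cdots\otimes X_m)\Sigma^{1/2}$ satisfies
$$
\|A\|_{\F}\le C(1+\eta^2)b^{m/2},\qquad \|A\|_2\le(1+\eta^2)b^{1/2}.
$$
By the Hanson--Wright inequality \cite[Theorem~6.2.1]{vers:2018}, the modulus of the form exceeds
$C(\sqrt y\,\|A\|_{\F}+y\|A\|_2)$ with probability at most $4e^{-y}$. Take $y=Kb^2$ with $K\ge1$. Since $m\ge3$, we get
$\bbP(|\cN|>CK\lambda)\le4e^{-Kb^2}$.
Each of the $m$ unit balls has a $1/(2m)$-net, in its own norm, of size $e^{O(b^2)}$. By multilinearity, the maximum over
the balls is at most twice the maximum over the nets. A union bound proves the first claim, and integration in $K$ proves
the second.
\end{proof}

Let $\Pi=(\Pi_1,\ldots,\Pi_m)$ be a tuple of projectors $\Pi_\ell=Y_\ell Y_\ell^{\HH}$ of rank $b$, where
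$Y_\ell^{\HH}Y_\ell=I_b$. Let $C_\ell$ be the $\ell$th unfolding of $B$ multiplied by $Y_{\ell'}^{\HH}$ in all modes
$\ell'\ne\ell$. As a function of its $\ell$th argument, $\cF$ is $X\mapsto\tau(b^{1-m}C_\ell C_\ell^{\HH}X)$.
By \eqref{eq:split},
\begin{equation}\label{eq:H}
b^{1-m}C_\ell C_\ell^{\HH}=\sum_{i=1}^rc_{\ell i}E_i+\eta^2I+\Delta_\ell(\Pi),
\end{equation}
where $\Delta_\ell(\Pi)$ represents $\cN$ and
\begin{equation}\label{eq:xc}
x_{\ell i}=\tau(E_i\Pi_\ell),\qquad
c_{\ell i}=\prod_{\ell'\ne\ell}x_{\ell' i}\ \mbox{ for $i\le t$},\qquad c_{\ell i}=0\ \mbox{ for $i>t$}.
\end{equation}
On the event \eqref{eq:unif}, duality gives
\begin{equation}\label{eq:Delta}
|\Delta_\ell(\Pi)|_{\F}\le C\lambda,\qquad
|\Delta_\ell(\Pi)-\Delta_\ell(\Pi')|_{\tr}\le C\lambda\,|\Pi-\Pi'|_{\F}.
\end{equation}

\begin{lemma}\label{lm:ball}
Let $Z$ be a standard Gaussian matrix with both sides between $b/2$ and $rb$, and let $D$ be its number of real
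coordinates. For every fixed matrix $A$ and $\rho>0$,
$\bbP(\|Z-A\|_{\tr}\le\rho b^{3/2})\le(C\rho)^D$.
\end{lemma}

\begin{proof}
The density of $Z$ is at most $1$, and $\|Z\|_2\le C\sqrt b$ with probability at least $1/2$. So the unit ball of the
spectral norm has volume at least $\frac12(C\sqrt b)^{-D}$. Its polar body is the unit ball of the trace norm.
By Santal\'o's inequality \cite{pisi:1989}, the product of the two volumes is at most the squared volume of the Euclidean
unit ball, which is at most $(C/b)^{2D}$. Thus the unit ball of the trace norm has volume at most $(Cb^{-3/2})^D$.
Now use the density bound again.
\end{proof}

The next lemma is the key estimate. It says that the noise has a gradient of full size $\lambda$ at {\em every\/} point
where a projector decouples from one of the blocks available to it.

\begin{lemma}\label{lm:key}
Assume \eqref{eq:range}. Let $\cI_1,\ldots,\cI_m$ be nonempty subsets of $\{1,\ldots,r\}$, and let $\ell_0$ and
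$i_0\in\cI_{\ell_0}$ be given with $|\cI_{\ell_0}|\ge2$. Let $\cD$ be the set of tuples of projectors of rank $b$ such that
$$
\Pi_\ell\preceq E_{\cI_\ell}\ \ \forall\ell,\qquad \Pi_{\ell_0}E_{i_0}=E_{i_0}\Pi_{\ell_0}.
$$
For real numbers $\gamma_{\ell i}$, put
$$
\Gamma_\ell(\Pi,\gamma)=(E_{\cI_\ell}-\Pi_\ell)\Big(\Delta_\ell(\Pi)+\sum_{i\in\cI_\ell}\gamma_{\ell i}E_i\Big)\Pi_\ell.
$$
For each $L\ge1$ there is $\rho>0$ such that, for large $b$ and with probability at least $1-2e^{-b^2}$,
\begin{equation}\label{eq:key}
\sum_{\ell=1}^m|\Gamma_\ell(\Pi,\gamma)|_{\tr}\ge\rho\lambda
\quad\mbox{for all $\Pi\in\cD$ and all $|\gamma_{\ell i}|\le L\lambda$}.
\end{equation}
If $t=r=2$, the same holds with $\Delta_\ell(\Pi)$ replaced by $\frac12[\Delta_\ell(\Pi)-\Delta_\ell(I-\Pi)]$, where
$I-\Pi=(I-\Pi_1,\ldots,I-\Pi_m)$.
\end{lemma}

\begin{proof}
Let $\beta=1$ over $\bbR$ and $\beta=2$ over $\bbC$. Without the commutation constraint, the tuples form a manifold of real
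dimension $D=\beta b^2\sum_\ell(|\cI_\ell|-1)$. The part of $\cD$ with $\rank(E_{i_0}\Pi_{\ell_0})=k$ is a product of
Grassmann manifolds, and its codimension is
$$
\beta\big[k\big((|\cI_{\ell_0}|-2)b+k\big)+(b-k)^2\big]\ge b^2/2.
$$
A Grassmann manifold of real dimension $D'$ has a $\rho$-net, in the spectral norm of projectors, with at most
$(C/\rho)^{D'}$ elements for $0<\rho<1$ \cite{szar:1982}. Combine such nets with a $\rho\lambda$-net for $\gamma$. We obtain
a deterministic net of pairs $(\Pi,\gamma)$ of size at most
\begin{equation}\label{eq:net}
(b+1)(C/\rho)^{D-b^2/2}(3L/\rho)^{mr}.
\end{equation}
If \eqref{eq:unif} holds and \eqref{eq:key} fails, then by \eqref{eq:Delta} some net point satisfies
\begin{equation}\label{eq:small}
|\Gamma_\ell(\Pi,\gamma)|_{\tr}\le C_L\rho\lambda\quad\forall\ell,
\end{equation}
where $C_L$ does not depend on $\rho$.

Fix a net point. Let $Y_\ell$ and $Y_\ell'$ be orthonormal basis matrices for $\Pi_\ell$ and $E_{\cI_\ell}-\Pi_\ell$, and
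let $K_\ell=Y_\ell^{\HH}C_\ell$ be the $\ell$th unfolding of the core $B\times_1Y_1^{\HH}\cdots\times_mY_m^{\HH}$.
Write $W$ in orthonormal bases that extend $[Y_\ell,Y_\ell']$. Let $Z_\ell$ collect the entries whose $\ell$th index
belongs to $Y_\ell'$ and whose other indices belong to the $Y_{\ell'}$. The matrices $Z_1,\ldots,Z_m$ are independent and
standard Gaussian. Condition on $T$ and on all other entries of $W$. This fixes the core, and \eqref{eq:H} gives
\begin{equation}\label{eq:linear}
(Y_\ell')^{\HH}\Gamma_\ell Y_\ell=b^{1-m}\eta\,Z_\ell K_\ell^{\HH}+(\mbox{a fixed matrix}).
\end{equation}
In the variant for $t=r=2$, the matrix $\Delta_\ell(I-\Pi)$ involves only entries with at least $m-1\ge2$ indices outside
the $Y_{\ell'}$. It is therefore fixed too, and \eqref{eq:linear} holds with an extra factor $1/2$.

By \eqref{eq:H}, $b^{1-m}K_\ell K_\ell^{\HH}\succeq\eta^2I+Y_\ell^{\HH}\Delta_\ell(\Pi)Y_\ell$. On the event
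\eqref{eq:unif}, the number of its eigenvalues below $\eta^2/2$ is at most $Cb\lambda^2/\eta^4\le C_0$, for a constant
integer $C_0$. Here we used $\eta\ge\eta_0$ and $m\ge3$. We may thus restrict attention to cores with this property for
all $\ell$, a restriction that does not involve the $Z_\ell$. By the SVD of $K_\ell$, there is a matrix $J_\ell$ with
$\|J_\ell\|_2\le1$ such that $K_\ell^{\HH}J_\ell$ is $(\eta^2b^{m-1}/2)^{1/2}$ times a matrix with $b-C_0$ orthonormal columns.
Multiplying \eqref{eq:linear} by $J_\ell$ gives $\sigma(Z_\ell'-A_\ell)$, where the $Z_\ell'$ are independent standard
Gaussian matrices, the $A_\ell$ are fixed, and
$$
\sigma\ge c\,\eta^2b^{(1-m)/2}\ge c\,\lambda b^{-1/2}.
$$
The $Z_\ell'$ have $D-O(b)$ real coordinates in total. By Lemma~\ref{lm:ball}, the conditional probability of
\eqref{eq:small} is at most $(C_L'\rho)^{D-O(b)}$. Its product with \eqref{eq:net} is at most $e^{-b^2}$ if $\rho$ is a
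small enough constant and $b$ is large.
\end{proof}

\begin{remark}
Lemma~\ref{lm:key} is false for $\eta=0$. In that case, if every $\Pi_\ell$ commutes with every $E_i$, then so does
$\Delta_\ell(\Pi)$. A maximizer of $\cN$ among such tuples in $\cD$ has $\Gamma_\ell(\Pi,0)=0$ for all $\ell$.
\end{remark}

\section{Sequential Tensor Block-Diagonalization}\label{sec:seq}

\subsection{The NPDo Approach -- One Block at a Time}
Suppose that $s-1$ blocks have been computed, and let $Q_\ell=I-\sum_{s'<s}\Pi_{\ell s'}$. The $s$th {\em stage problem\/} is
\begin{equation}\label{eq:stage}
\max\ \big\{\cF(\Pi_1,\ldots,\Pi_m):\ \Pi_\ell\preceq Q_\ell\mbox{ is a projector of rank $b$}\ \ \forall\ell\big\}.
\end{equation}
This is \eqref{eq:PTBD} with one block for a compressed tensor. Algorithm~\ref{alg:seq} applies NPDo to each stage.

\begin{algorithm}[t]
\caption{The sequential NPDo approach for \eqref{eq:PTBD}.}\label{alg:seq}
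\begin{algorithmic}[1]
\REQUIRE tensor $B$, number of blocks $t$, block size $b$, and a shift $\alpha>0$;
\ENSURE mutually orthogonal projectors $\Pi_{\ell1},\ldots,\Pi_{\ell t}$ for each mode $\ell$.
\FOR{$s=1,\ldots,t$}
  \STATE let $S_\ell$ be an orthonormal basis matrix for $I-\sum_{s'<s}\Pi_{\ell s'}$, and
         $\wtd B=B\times_1S_1^{\HH}\cdots\times_mS_m^{\HH}$;
  \STATE draw $Y_1,\ldots,Y_m$, each with $b$ orthonormal columns, independently and uniformly;
  \FOR{$j=0,1,\ldots$ until convergence}
     \FOR{$\ell=1,\ldots,m$}
        \STATE form $C_\ell$ from $\wtd B$ and the current $Y_{\ell'}$ for $\ell'\ne\ell$;
        \STATE replace $Y_\ell$ by the orthonormal polar factor of $C_\ell(C_\ell^{\HH}Y_\ell)+\alpha Y_\ell$;
     \ENDFOR
  \ENDFOR
  \STATE let $\Pi_{\ell s}$ be the limit of $S_\ell Y_\ell Y_\ell^{\HH}S_\ell^{\HH}$ for $1\le\ell\le m$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

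For $\alpha=0$, the inner iteration is the one-block case of \cite[Algorithm~3.1]{liwy:2026}, which is also studied in
\cite{liwy:2026td}. The shift adds a constant to the objective and makes the polar factor unique. It appears in
\cite{lizh:2019}, and it may be arbitrarily small here.

\subsection{Second-Order Stationary Points}
Let $g$ be the objective of \eqref{eq:stage}, or the joint objective $F$, in which case $Q_\ell=I$. For skew-Hermitian
matrices $\Omega_\ell=Q_\ell\Omega_\ell Q_\ell$, let $\phi(y)$ be the value of $g$ after the projectors of mode $\ell$ are
conjugated by $e^{y\Omega_\ell}$. We call a feasible point a {\em second-order point\/} if
\begin{equation}\label{eq:SO}
|\phi'(0)|\le\lambda^2|\Omega|_{\F},\qquad \phi''(0)\le\lambda^2|\Omega|_{\F}^2
\qquad\mbox{for all such $\Omega=(\Omega_1,\ldots,\Omega_m)$}.
\end{equation}
This includes all stationary points with a negative semidefinite Hessian, and so all local maximizers.

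Place the tensors for all $b$ on one probability space. By the Borel--Cantelli lemma, the following event has
probability one under \eqref{eq:range}:
\begin{equation}\label{eq:good}
\framebox{\parbox{11.5cm}{
for every integer $L$, the bounds \eqref{eq:unif} and \eqref{eq:key} hold for all large $b$, for all choices of the index
sets and for both variants in Lemma~\ref{lm:key}.}}
\end{equation}
The rest of this section is deterministic on this event. We treat two kinds of objective together. Both are defined on
tuples of projectors $\Pi_\ell\preceq E_{\cJ}$ of rank $b$, and \eqref{eq:SO} is understood with $Q_\ell=E_{\cJ}$.
\begin{enumerate}[(I)]
\item $\cJ\subseteq\{1,\ldots,r\}$ contains some $i\le t$, and $g=\cF+\cE$. Here $\cE$ is any real multilinear form on
      Hermitian matrices supported on $E_{\cJ}$, with $|\cE(X_1,\ldots,X_m)|\le K\lambda^2\prod_\ell\|X_\ell\|_2$.
      Both $\cJ$ and $\cE$ may depend on $B$.
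\item $t=r=2$, $\cJ=\{1,2\}$, and $g(\Pi)=\frac12[\cF(\Pi)+\cF(I-\Pi)]$.
\end{enumerate}

\begin{lemma}\label{lm:stage}
Assume \eqref{eq:range}. For each $K$ there is a constant $C_K$ such that, on the event \eqref{eq:good} and for all large
$b$, every second-order point $\Pi$ of every objective of kind {\rm(I)} or {\rm(II)} satisfies
$$
\max_\ell|\Pi_\ell-E_i|_{\F}\le C_K\lambda\quad\mbox{for some $i\in\cJ$ with $i\le t$}.
$$
\end{lemma}

\begin{proof}
Use \eqref{eq:xc} and put $\Phi=\sum_{i\le t}\prod_\ell x_{\ell i}$. For each $\ell$ we have $\sum_ix_{\ell i}=1$ and
$\sum_ic_{\ell i}x_{\ell i}=\Phi$. In both cases, $g-\Phi-\eta^2$ has second derivatives $O(\lambda)$ along rotations with
$\|\Omega_\ell\|_2=O(1)$. In case (II) this uses $1-x_{\ell1}=x_{\ell2}$. As a function of $\Pi_\ell$ alone, $g$ is
$\tau(H_\ell\Pi_\ell)$ plus a constant, where, on the range of $E_{\cJ}$,
$$
H_\ell=\sum_{i\in\cJ}c_{\ell i}E_i+\Delta_\ell+\Delta_\ell',\qquad |\Delta_\ell'|_{\tr}\le K\lambda^2.
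$$
Here $\Delta_\ell$ is the matrix in the relevant variant of Lemma~\ref{lm:key}, and a multiple of the identity has been dropped.

The first condition in \eqref{eq:SO} gives
\begin{equation}\label{eq:first}
|H_\ell\Pi_\ell-\Pi_\ell H_\ell|_{\F}\le\lambda^2.
\end{equation}
Take unit vectors $u$ and $z$ in the ranges of $\Pi_\ell$ and $E_{\cJ}-\Pi_\ell$. The second condition, applied to
$\Omega_\ell=zu^{\HH}-uz^{\HH}$ in one mode, gives $z^{\HH}H_\ell z-u^{\HH}H_\ell u\le\lambda^2$. These two facts imply
$\tau(H_\ell\Pi')\le\tau(H_\ell\Pi_\ell)+2\lambda^2$ for every projector $\Pi'\preceq E_{\cJ}$ of rank $b$.
With $\Pi'=E_i$, we get
\begin{equation}\label{eq:compare}
c_{\ell i}-\Phi\le C\lambda\,|\Pi_\ell-E_i|_{\F}+(K+2)\lambda^2\qquad\mbox{for $i\in\cJ$}.
\end{equation}
In particular, $\theta_\ell:=\max_{i\in\cJ}c_{\ell i}$ satisfies
\begin{equation}\label{eq:theta}
\sum_{i\in\cJ}(\theta_\ell-c_{\ell i})x_{\ell i}=\theta_\ell-\Phi=O(\lambda).
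\end{equation}

It suffices to show that every sequence of second-order points with $b\to\infty$ has a subsequence that satisfies the
conclusion. Pass to a subsequence along which $\cJ$ and the kind of objective are fixed, all $x_{\ell i}$ and
$|E_i\Pi_\ell E_j|_{\F}$ converge, and $\Phi/\lambda$ and all $(\theta_\ell-c_{\ell i})/\lambda$ converge in $[0,\infty]$. Let
$$
\cI_\ell=\{i\in\cJ:\ \theta_\ell-c_{\ell i}=O(\lambda)\}.
$$
This set is nonempty. By \eqref{eq:theta}, $x_{\ell i}\to0$ for $i\notin\cI_\ell$.

\smallskip
{\em Step 1. If $|\cI_\ell|\ge2$, then for each $i\in\cI_\ell$ there is $j\in\cI_\ell\setminus\{i\}$ with
$\lim|E_i\Pi_\ell E_j|_{\F}>0$.}
Suppose that this fails for $\ell_0$ and $i_0$. Let $M_\ell=E_{\cI_\ell}\Pi_\ell E_{\cI_\ell}$, except that in mode
$\ell_0$ we also delete the off-diagonal blocks in block row and column $i_0$. Then $|M_\ell-\Pi_\ell|_{\F}\to0$.
A projector $\what\Pi_\ell$ onto $b$ leading eigenvectors of $M_\ell$ is a nearest projector of rank $b$ to $M_\ell$, and
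it can be chosen so that $\what\Pi\in\cD$. Thus $|\what\Pi-\Pi|_{\F}\to0$.

Put $\gamma_{\ell i}=c_{\ell i}-\theta_\ell=O(\lambda)$ for $i\in\cI_\ell$, and
$A_\ell=\Delta_\ell+\sum_{i\in\cI_\ell}\gamma_{\ell i}E_i$. Compressing \eqref{eq:first} to $E_{\cI_\ell}$ gives
$$
|E_{\cI_\ell}(A_\ell\Pi_\ell-\Pi_\ell A_\ell)E_{\cI_\ell}|_{\tr}=O(\lambda^2).
$$
By \eqref{eq:Delta}, replacing $\Pi$ by $\what\Pi$, also inside $\Delta_\ell$, changes the left-hand side by $o(\lambda)$.
Multiplying the resulting matrix by $E_{\cI_\ell}-\what\Pi_\ell$ on the left and by $\what\Pi_\ell$ on the right gives
$|\Gamma_\ell(\what\Pi,\gamma)|_{\tr}=o(\lambda)$ for all $\ell$. This contradicts \eqref{eq:key}.

Since $x_{\ell i}\ge|E_i\Pi_\ell E_j|_{\F}^2$, and since $x_{\ell i}\to1$ if $\cI_\ell=\{i\}$, we have shown that
\begin{equation}\label{eq:support}
\lim x_{\ell i}>0\quad\mbox{if and only if}\quad i\in\cI_\ell.
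\end{equation}

{\em Step 2. All $\cI_\ell$ equal one set $\cI\subseteq\{1,\ldots,t\}$.}
If $\Phi=O(\lambda)$, then $\theta_\ell=O(\lambda)$ by \eqref{eq:theta}, and so $\cI_\ell=\cJ$ for all $\ell$. Then
\eqref{eq:support} gives $\lim\Phi>0$, which contradicts $\lambda\to0$. Hence $\Phi/\lambda\to\infty$, and
$\theta_\ell\le2\Phi$ for large $b$. Some $i\le t$ has $\prod_\ell x_{\ell i}\ge\Phi/t$. This product equals
$c_{\ell i}x_{\ell i}\le2\Phi x_{\ell i}$, so $x_{\ell i}\ge1/(2t)$ for all $\ell$. It follows that
$\theta_\ell\ge\Phi\ge(2t)^{-m}$. Therefore $i\in\cI_\ell$ implies $\lim c_{\ell i}>0$. By \eqref{eq:xc} and
\eqref{eq:support}, this forces $i\le t$ and $i\in\cI_{\ell'}$ for every $\ell'$.

\smallskip
{\em Step 3. $|\cI|=1$.}
Otherwise fix $i\in\cI$, and choose $j_1$ and $j_2$ by Step 1 in modes $1$ and $2$. Let
$$
\Omega_\ell=E_i\Pi_\ell E_{j_\ell}-E_{j_\ell}\Pi_\ell E_i\ \mbox{ for $\ell=1,2$},\qquad \Omega_\ell=0\ \mbox{ for $\ell\ge3$}.
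$$
In mode $\ell\le2$ the rotation changes only $x_{\ell i}$ and $x_{\ell j_\ell}$, preserves their sum, and has
$\dot x_{\ell i}=2|E_i\Pi_\ell E_{j_\ell}|_{\F}^2$. Hence
$$
\phi''(0)=\sum_{\ell=1}^2(c_{\ell i}-c_{\ell j_\ell})\ddot x_{\ell i}
+2\sum_{p\in\cI}\dot x_{1p}\dot x_{2p}\prod_{\ell\ge3}x_{\ell p}+O(\lambda).
$$
The first sum is $O(\lambda)$. In the second, the term $p=i$ has a positive limit. Another nonzero term occurs only if
$j_1=j_2$, and it is nonnegative. This contradicts \eqref{eq:SO}.

\smallskip
Now $\cI=\{i\}$, so $c_{\ell i}\to1$ and $c_{\ell j}\to0$ for $j\ne i$. For large $b$,
$$
c_{\ell i}-\Phi=\sum_{j\ne i}(c_{\ell i}-c_{\ell j})x_{\ell j}\ge\tfrac12(1-x_{\ell i})=\tfrac14|\Pi_\ell-E_i|_{\F}^2.
$$
Together with \eqref{eq:compare}, this gives $|\Pi_\ell-E_i|_{\F}\le C_K\lambda$, where $C_K$ does not depend on the sequence.
\end{proof}

\begin{theorem}\label{thm:main}
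Consider the model \eqref{eq:model} in the range \eqref{eq:range}. With high probability, the following statements hold.
\begin{enumerate}[{\rm(a)}]
\item Whenever $(\Pi_{1s},\ldots,\Pi_{ms})$ is a second-order point of the $s$th stage problem \eqref{eq:stage} for
      $s=1,\ldots,t$, there is a permutation $\pi$ of $\{1,\ldots,t\}$ such that
      \begin{equation}\label{eq:recover}
      \frac{\|\Pi_{\ell s}-E_{\pi(s)}\|_{\F}}{\|E_{\pi(s)}\|_{\F}}\le C\lambda\qquad\forall\ell,s.
      \end{equation}
\item Every tuple as in item {\rm(a)} satisfies $F\ge\max F-C\lambda$, where the maximum is over all feasible points of
      \eqref{eq:PTBD}. Moreover, $\max F=t\eta^2+t+O(\lambda)$.
\item If $t=r=2$, then every second-order point of the joint problem \eqref{eq:PTBD} satisfies \eqref{eq:recover} for
      some permutation $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:good}. A statement that holds there for all large $b$ holds with high probability.

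For item (a), use induction on $s$. Suppose that the first $s-1$ stages are within $O(\lambda)$ of distinct true blocks.
Let $\cJ$ consist of the remaining indices in $\{1,\ldots,r\}$, so that $|Q_\ell-E_{\cJ}|_{\F}=O(\lambda)$.
Let $V_\ell=I+D_\ell$ be a direct rotation, obtained from the CS decomposition, with
$V_\ell E_{\cJ}V_\ell^{\HH}=Q_\ell$. In terms of the diagonal matrix $\Theta$ of canonical angles,
$$
|E_{\cJ}D_\ell E_{\cJ}|_{\tr}=\tau(I-\cos\Theta)=\tfrac14|D_\ell|_{\F}^2\le\tfrac12|Q_\ell-E_{\cJ}|_{\F}^2=O(\lambda^2).
$$
After this change of variables, the stage objective is $\cF+\cE$ on projectors $\preceq E_{\cJ}$, where
$$
\cE(X_1,\ldots,X_m)=\cF(V_1X_1V_1^{\HH},\ldots,V_mX_mV_m^{\HH})-\cF(X_1,\ldots,X_m).
$$
Let the $X_\ell=E_{\cJ}X_\ell E_{\cJ}$ be Hermitian with $\|X_\ell\|_2\le1$, and consider the three terms of
\eqref{eq:split}. The second is unchanged. The third changes by $O(\lambda^2)$, by \eqref{eq:unif}. So does the first,
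because
$$
\tau(E_iV_\ell X_\ell V_\ell^{\HH})-\tau(E_iX_\ell)
=2\Re\,\tau(X_\ell E_i\,E_{\cJ}D_\ell E_{\cJ})+\tau(E_iD_\ell X_\ell D_\ell^{\HH})=O(\lambda^2).
$$
The objective is thus of kind (I), and \eqref{eq:SO} is invariant under the change of variables. Lemma~\ref{lm:stage} and
$|D_\ell|_{\F}=O(\lambda)$ complete the induction.

For item (b), \eqref{eq:split} and \eqref{eq:unif} give, at every feasible point,
\begin{equation}\label{eq:F}
F=t\eta^2+\sum_{s=1}^t\sum_{i=1}^t\prod_{\ell=1}^m\tau(E_i\Pi_{\ell s})+O(\lambda).
\end{equation}
The double sum is at most $\sum_s\tau(\Pi_{1s})=t$, and it equals $t-O(\lambda^2)$ under \eqref{eq:recover}.

Item (c) is case (II) of Lemma~\ref{lm:stage}, because $F=2g$ there.
\end{proof}

The term $t\eta^2$ in \eqref{eq:F} is the same at all feasible points. We call $(F-t\eta^2)/t$ the
{\em fraction of the signal\/} that a point retains. It is $1+o(1)$ for the points of Theorem~\ref{thm:main}.

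\section{Convergence Analysis}\label{sec:cvg}

\subsection{Convergence Analysis for Algorithm~\ref{alg:seq}}
We use the following theorem of Absil, Mahony, and Andrews \cite{abma:2005}. Suppose that $g$ is real analytic, that
$g(z_{j+1})-g(z_j)\ge c\,\|\grad g(z_j)\|\,\|z_{j+1}-z_j\|$, and that $g(z_{j+1})=g(z_j)$ implies $z_{j+1}=z_j$. If the
sequence has an accumulation point, then it converges. The statement is local and applies on analytic manifolds.

\begin{theorem}\label{thm:cvg}
Let $\alpha>0$. The following statements hold for Algorithm~\ref{alg:seq}.
\begin{enumerate}[{\rm(a)}]
\item For every tensor and every initial guess, the projectors in each stage converge to a stationary point of \eqref{eq:stage}.
\item For every tensor and almost every initial guess, the Hessian at this point is negative semidefinite.
\item For the model \eqref{eq:model} in the range \eqref{eq:range}, the output satisfies \eqref{eq:recover} and
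      Theorem~\ref{thm:main}{\rm(b)} with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a stage, and let $g$ be its objective. In this proof, constants may depend on the tensor and on $\alpha$.
Write $A=C_\ell C_\ell^{\HH}+\alpha I\succ0$, and let $AY=Y^+\Lambda$ be the polar decomposition at Line~7. The range of $Y^+$
is that of $AY$. So one sweep is an analytic map $G$ from a product of Grassmann manifolds to itself. We assume that this
product is not a single point.

The polar factor maximizes $\Re\tr(X^{\HH}AY)$ over orthonormal $X$. Hence
\begin{align*}
\tr\big([Y^+]^{\HH}AY^+\big)-\tr(Y^{\HH}AY)
&=2\Re\tr\big([Y^+-Y]^{\HH}AY\big)+\|A^{1/2}(Y^+-Y)\|_{\F}^2\\
&\ge\alpha\|Y^+-Y\|_{\F}^2.
\end{align*}
Also, $(I-YY^{\HH})AY=(Y^+[Y^+]^{\HH}-YY^{\HH})Y^+\Lambda$. Since the gradient is Lipschitz, summing over a sweep gives
\begin{equation}\label{eq:ascent}
g(G(z))-g(z)\ge c\,\|G(z)-z\|^2,\qquad \|\grad g(z)\|\le C\,\|G(z)-z\|,
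\end{equation}
where $z$ is the tuple of projectors. Item (a) follows from the theorem just quoted.

Let $z_*$ be a fixed point of $G$ at which the Hessian $H_*$ has a positive eigenvalue. Put $J=DG(z_*)$ and
$q(v)=\langle v,H_*v\rangle$. Expanding \eqref{eq:ascent} at $z_*$ gives
$$
q(Jv)\ge q(v)+c\,\|H_*v\|^2\ge(1+c')\,q(v)\qquad\mbox{whenever $q(v)>0$},
$$
with $c'>0$. Thus $J$ has an eigenvalue of modulus greater than $1$. Split $v=v_u+v_0$ according to the eigenvalues outside
and inside the closed unit disk, and use adapted norms in a small chart. If two distinct points have a difference with
$\|v_u\|\ge\|v_0\|$, then the difference of their images has the same property, and $\|v_u\|$ grows by a fixed factor.
Their orbits cannot both stay in the chart. The points whose orbits stay in the chart therefore lie on a Lipschitz graph
of positive codimension, which is a null set. Countably many such charts cover all the points $z_*$.

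It remains to show that preimages of null sets under $G$ are null. Letting $\alpha\to\infty$ gives a homotopy from $G$ to
the identity. The manifold is compact and connected, so $G$ has degree one modulo $2$ and is onto. By Sard's theorem,
$DG$ is nonsingular somewhere, and by analyticity it is nonsingular outside a closed null set. Outside that set, $G$ is a
local diffeomorphism. This proves item (b). Item (c) now follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Statistical Limit}
A uniformly random projector $\what\Pi$ of rank $b$ has overlap $\tau(\what\Pi E_i)=1/r+o(1)$ with high probability, while
\eqref{eq:recover} gives overlap $1-o(1)$.

\begin{theorem}\label{thm:info}
In the model \eqref{eq:model}, let the $U_\ell$ be independent and uniformly distributed, and let
$\eta/b^{(m-2)/4}\to\infty$. For every estimator $\what\Pi(B)$ with values in the projectors of rank $b$, and all $\ell$
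and $i$, the overlap $\tau(\what\Pi\,U_\ell E_iU_\ell^{\HH})$ converges to $1/r$ in probability.
\end{theorem}

\begin{proof}
Let $\bbP$ be the law of $(U_1,\ldots,U_m,B)$. Let $\bbP_0$ be the law obtained with $T=0$, under which $B$ is independent
of the $U_\ell$. With $\beta$ as in Lemma~\ref{lm:key}, the relative entropy is
$$
{\rm KL}(\bbP\,\|\,\bbP_0)=\frac\beta2\,tb^m\big[\eta^{-2}-\log(1+\eta^{-2})\big]\le\frac{tb^m}{2\eta^4}=o(b^2).
$$
Let $\cA$ be the event that the overlap differs from $1/r$ by more than $\epsilon$. A $1$-Lipschitz function of a uniformly
random unitary or special orthogonal matrix deviates from its mean by $y$ with probability at most $2e^{-cny^2}$
\cite[Theorem~5.17]{meck:2019}. For fixed $\what\Pi$, the overlap is $2b^{-1/2}$-Lipschitz in the Frobenius norm, has mean
$1/r$, and is unchanged when a column of $U_\ell$ changes sign. Thus $\bbP_0(\cA)\le2e^{-c\epsilon^2b^2}$. By the data
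processing inequality,
$$
\bbP(\cA)\le\frac{{\rm KL}(\bbP\,\|\,\bbP_0)+\log2}{\log(1/\bbP_0(\cA))}\to0. \qedhere
$$
\end{proof}

\subsection*{Discussion}
The convergence theory of alternating polar iterations in \cite{chsa:2009,huye:2019,lizh:2019,liwy:2026,liwy:2026td} applies
to general tensors and concerns stationarity and rates. Theorem~\ref{thm:cvg}(a) belongs to this theory; see
\cite{lizh:2019}. Item (b) adapts the saddle avoidance argument of Lee et al.~\cite{lpps:2019}. The new part of item (c)
is Theorem~\ref{thm:main}, which identifies the limit. Since the tolerance in \eqref{eq:SO} is at least $b^{2-m}$, that
theorem also applies to methods that find approximate second-order points in polynomially many iterations, such as the
trust-region method of \cite{boac:2019}.

For scalar blocks, benign landscapes were found by Ge, Huang, Jin, and Yuan \cite{ghjy:2015} and, for the $\ell_4$ objective
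on the orthogonal group, by Jin \cite{jin:2026}. Mu, Hsu, and Goldfarb \cite{muhg:2015} analyzed successive best rank-one
approximations. A scalar block cannot be cut into pieces, so the configurations treated in Lemma~\ref{lm:key} and
section~\ref{sec:trap} are specific to larger blocks. Frandsen and Ge \cite{frge:2022} proved a landscape theorem for a
regularized Tucker objective when the whole tensor has the target multilinear rank. In \eqref{eq:stage}, the target is one
of several competing blocks of a noisy tensor.

For a signal of small multilinear rank, there is evidence of a gap between what is statistically and what is
computationally possible \cite{zhxi:2018}, and the expected number of uninformative local maximizers can be exponential
\cite{bmmn:2019}. Theorems~\ref{thm:main} and \ref{thm:info} show that local optimization succeeds up to the statistical
order of noise when the blocks have size proportional to the dimension. The count in Lemma~\ref{lm:key} is a net version
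of the first-moment counts of stationary points used in \cite{bmmn:2019}.

\section{Spurious Maximizers for Three or More Blocks}\label{sec:trap}
In this section $0\le\eta\le\eta_1$ for a constant $\eta_1$. Fix a $d$-regular bipartite graph between true blocks
$i\in\{1,\ldots,t\}$ and computed blocks $s\in\{1,\ldots,t\}$, with edges written $i\sim s$. Assume that it has no 4-cycle,
that $d\ge2$, and that $d$ divides $b$.

Here $\Pi=(\Pi_{\ell s})$ denotes a feasible point of \eqref{eq:PTBD}, and
$\Delta_{\ell s}(\Pi)=\Delta_\ell(\Pi_{1s},\ldots,\Pi_{ms})$. Put $E_0=I-\sum_{i=1}^tE_i$, and declare $0\not\sim s$ for all $s$.
Let $\cM$ be the set of feasible points such that every $\Pi_{\ell s}$ commutes with $E_0,\ldots,E_t$ and
$$
\rank(E_i\Pi_{\ell s})=b/d\ \mbox{ if $i\sim s$},\qquad E_i\Pi_{\ell s}=0\ \mbox{ if $i\not\sim s$}.
$$
On $\cM$, the expectation of $F$ is the constant $t\eta^2+td^{1-m}$. Write $F_B$ for the objective of the tensor $B$, and let
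$$
\cA(B,\delta)=\{\Pi\in\cM:\ F_B(\Pi)\ge\max\nolimits_{\cM}F_B-\delta\}.
$$
To construct a local maximizer, we need to control $\Delta_{\ell s}$ in the spectral norm. For $m=3$, \eqref{eq:Delta} is
too weak for this. We use the fact that near-maximizers form a small set, proved by the interpolation argument familiar
from the study of Gaussian fields \cite{dez:2015}.

\begin{lemma}\label{lm:outlier}
For every $\epsilon>0$, with high probability, $\|\Delta_{\ell s}(\Pi)\|_2\le\epsilon$ for all $\ell,s$ and all feasible
$\Pi$ within $|\cdot|_{\F}$-distance $b^{-1/4}$ of $\cA(B,b^{-0.9})$.
\end{lemma}

\begin{proof}
If $m\ge4$, then \eqref{eq:Delta} gives $\|\Delta_{\ell s}\|_2\le C\sqrt b\,\lambda\to0$ everywhere. Let $m=3$, so that
$\lambda$ is of order $b^{-1/2}$, and assume $\epsilon<1$.

We first show that, with high probability, $\cA:=\cA(B,b^{-0.7})$ is covered by $e^{o(b^2)}$ balls of
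$|\cdot|_{\F}$-radius $\epsilon$ centered in $\cM$. Let $R_\Pi=\sum_s\Pi_{1s}\otimes\Pi_{2s}\otimes\Pi_{3s}$ and
$N_B=F_B-\bbE F_B$. Let $B'$ be an independent copy of $B$, and $B_\sigma=\sqrt{1-\sigma^2}\,B+\sigma B'$. Then
$$
N_{B_\sigma}=(1-\sigma^2)N_B+\sigma^2N_{B'}+2\sigma\sqrt{1-\sigma^2}\;\Xi,\qquad
\Xi(\Pi)=b^{-3}\,\Re\langle R_\Pi B,B'\rangle.
$$
Bound $\max_{\cM}N_{B_\sigma}$ below by the maximum over $\cA$, and take expectations. Since $B_\sigma$ has the law of $B$,
Lemma~\ref{lm:unif} gives $2\sigma\sqrt{1-\sigma^2}\,\bbE\max_{\cA}\Xi\le b^{-0.7}+C\sigma^2\lambda$. With $\sigma=b^{-0.1}$,
\begin{equation}\label{eq:width}
\bbE\max\nolimits_{\cA}\Xi\le Cb^{-0.6}.
\end{equation}
Define a pseudometric on $\cM$ by
$$
\dist(\Pi,\Pi')^2=b^{-3}\sum_{i=1}^t\|E_i^{\otimes3}(R_\Pi-R_{\Pi'})\|_{\F}^2
=2d^{-3}\sum_{i=1}^t\Big(d-\sum_{s,s'\sim i}\prod_{\ell=1}^3p^{\ell i}_{ss'}\Big),
$$
where the $d\times d$ matrices $p^{\ell i}_{ss'}=d\,\tau(E_i\Pi_{\ell s}\Pi'_{\ell s'})$ are doubly stochastic.
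Given $B$, the process $\Xi$ is Gaussian. On the event \eqref{eq:unif}, the variance of $\Xi(\Pi)-\Xi(\Pi')$ is at least
$$
\tfrac12b^{-6}\sum_{i=1}^t\|E_i^{\otimes3}(R_\Pi-R_{\Pi'})B\|_{\F}^2\ge\tfrac12b^{-3}\big[\dist(\Pi,\Pi')^2-C\lambda\big],
$$
because each squared norm expands into a bounded number of values of $b^3\cF$. Sudakov's inequality
\cite[Theorem~7.4.1]{vers:2018} says that $M$ centered jointly Gaussian variables at mutual $L^2$-distance at least $a$ have
expected maximum at least $ca\sqrt{\log M}$. By \eqref{eq:width} and Markov's inequality, for each fixed $\zeta>0$, every
$\zeta$-separated subset of $\cA$ therefore has at most $e^{o(b^2)}$ elements with high probability.
The $i$th term in $\dist^2$ vanishes only if the three matrices $p^{\ell i}$ are the same permutation matrix. By compactness,
if $\zeta$ is small, a $\dist$-ball of radius $\zeta$ is covered by $(d!)^t$ balls of $|\cdot|_{\F}$-radius $\epsilon$.
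Their centers are obtained by permuting the pieces inside each $E_i$. This proves the covering claim.

By symmetry, consider $\ell=1$. For a unit vector $u$, let $B(u)=B\times_1u^{\HH}$, viewed as a matrix. A union bound over
nets of three unit spheres gives $\sup_u\|B(u)\|_2\le C\sqrt b$ with high probability. On this event,
\begin{equation}\label{eq:slice}
u^{\HH}\Delta_{1s}(\Pi)u=b^{-2}\big(\|\Pi_{2s}B(u)\Pi_{3s}^{\T}\|_{\F}^2-\bbE\|\Pi_{2s}B(u)\Pi_{3s}^{\T}\|_{\F}^2\big)
\end{equation}
is $C$-Lipschitz in $\Pi$ for $|\cdot|_{\F}$. For fixed $u$ and $\Pi$, its modulus exceeds $\epsilon$ with probability at
most $2e^{-c\epsilon^2b^2}$, by the Hanson--Wright inequality.

Let $L_u$ project onto the span of $E_0u,\ldots,E_tu$, and let $B^u=B\times_1(I-L_u)$. Since $L_u$ commutes with
$E_1,\ldots,E_t$, the tensor $B^u$ is independent of $B(u)$. On the event above, $0\le F_B-F_{B^u}\le C/b$, and so
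$$
\cA(B,b^{-0.9})\subseteq\cA(B^u,b^{-0.8})\subseteq\cA.
$$
Choose a smallest $\epsilon$-cover of the middle set, with centers in $\cM$, as a function of $B^u$. With high probability,
it has at most $e^{c\epsilon^2b^2/2}$ centers for every $u$. Condition on $B^u$, and take a union bound over the centers
whenever there are at most this many. Then sum over a $1/4$-net of $e^{O(b)}$ vectors $u$. With high probability,
\eqref{eq:slice} is at most $\epsilon$ in modulus at all these centers. By the Lipschitz bound, it is $O(\epsilon)$ for
every $u$ in the net and every $\Pi$ in the statement. Hence $\|\Delta_{1s}(\Pi)\|_2=O(\epsilon)$, and we rescale $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:trap}
Consider the model \eqref{eq:model} with bounded $\eta\ge0$. Fix a $d$-regular bipartite graph on $t+t$ vertices without
4-cycles, where $d\ge2$, and let $b\to\infty$ through multiples of $d$. With high probability, \eqref{eq:PTBD} has a local
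maximizer within $|\cdot|_{\F}$-distance $O(\lambda)$ of $\cM$. It is a fixed point of the joint NPDo iteration, and the
fraction of the signal that it retains is $d^{1-m}+O(\lambda)$. In particular, such a local maximizer exists
\begin{enumerate}[{\rm(a)}]
\item with $d=2$, for every $t\ge3$;
\item with $d=q+1$, and thus $d^{1-m}<t^{-(m-1)/2}$, if $t=q^2+q+1$ for a prime power $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\Pi^0\in\cM$, the space of mode $\ell$ splits into {\em pieces}. They are the ranges of $E_i\Pi^0_{\ell s}$ for
$i\sim s$, labeled $(i,s)$, and the range of $E_0$, labeled $(0,0)$. Call a skew-Hermitian matrix $\Omega_\ell$
{\em transversal\/} if its block between $(i,s)$ and $(i',s')$ vanishes whenever $i=i'$ or $s=s'$. For a small constant
$\rho>0$, let $\cT$ be the compact set of points
$$
\Pi_{\ell s}=e^{\Omega_\ell}\Pi^0_{\ell s}e^{-\Omega_\ell},\qquad
\Pi^0\in\cM,\quad \Omega_\ell\mbox{ transversal},\quad \|\Omega_\ell\|_2\le\rho.
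$$
We show that a maximizer of $F$ on $\cT$ is an interior point of $\cT$.

The overlap of mode $\ell$ outside the graph is
$$
\leak(\Omega_\ell):=\sum_{s=1}^t\sum_{i\not\sim s}|E_ie^{\Omega_\ell}\Pi^0_{\ell s}|_{\F}^2
=\sum_{s=1}^t\sum_{i\not\sim s}|E_i\Omega_\ell\Pi^0_{\ell s}|_{\F}^2+O(\rho\,|\Omega_\ell|_{\F}^2),
$$
where $0\le i\le t$. Take two pieces $a=(i,s)$ and $a'=(i',s')$ with $i\ne i'$ and $s\ne s'$. At least one of the two
blocks of $\Omega_\ell$ between them occurs in the last sum. This is clear if one piece is $(0,0)$, and otherwise it is
the absence of 4-cycles. The two blocks have the same norm, so the sum equals
$\sum_{a,a'}w_{aa'}|(\Omega_\ell)_{aa'}|_{\F}^2$ with symmetric weights $w_{aa'}\in\{\frac12,1\}$.

Since $E_i$ commutes with $\Pi^0_{\ell s}$, each overlap $\tau(E_i\Pi_{\ell s})$ differs from its value at $\Pi^0$ by
$O(|\Omega_\ell|_{\F}^2)$. The double sum in \eqref{eq:F} therefore changes by
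$-d^{1-m}\sum_\ell\leak(\Omega_\ell)+O(|\Omega|_{\F}^4)$. For small $\rho$, \eqref{eq:unif} gives
$$
F(\Pi)-F(\Pi^0)\le-c\,|\Omega|_{\F}^2+C\lambda\,|\Omega|_{\F}.
$$
Let $\Pi$ maximize $F$ on $\cT$. Then $|\Omega|_{\F}=O(\lambda)$ and
$F(\Pi^0)\ge F(\Pi)-C\lambda^2\ge\max_{\cM}F-C/b$. So Lemma~\ref{lm:outlier} applies to $\Pi$. The matrices \eqref{eq:H}
for the computed blocks at $\Pi$ are thus
\begin{equation}\label{eq:Hs}
H_{\ell s}=d^{1-m}\sum_{i\sim s}E_i+\eta^2I+o(1)\qquad\mbox{in the spectral norm}.
\end{equation}

Fix $\Pi^0$ and all modes other than $\ell$. Then $\Omega_\ell$ maximizes
$$
h(X)=\sum_{s=1}^t\tau\big(H_{\ell s}e^X\Pi^0_{\ell s}e^{-X}\big)
$$
over transversal $X$ with $\|X\|_2\le\rho$. Without the $o(1)$ term in \eqref{eq:Hs}, $h$ would be a constant minus
$d^{1-m}\leak(X)$. Expand the exponentials in power series, and use the inner product $\Re\,\tau(X^{\HH}X')$ on the
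transversal matrices. The Hessian of $h$ is at most $-(d^{1-m}-C\rho-o(1))$ times the identity, so $h$ is strictly concave.
Its gradient is
$$
\nabla h(X)=-2d^{1-m}\,w\circ X+R(X),\qquad \|R(X)\|_2\le C\|X\|_2^2+o(1),
$$
where $w\circ X$ multiplies the blocks of $X$ by $w_{aa'}$. There is a bounded number of pieces, so blockwise scalings and
deletions are bounded in the spectral norm. For small $\rho$ and large $b$, dividing the blocks of $R(X)$ by
$2d^{1-m}w_{aa'}$ therefore maps the transversal ball $\|X\|_2\le\rho/2$ into itself. By Brouwer's theorem, $\nabla h$
vanishes somewhere in this ball. Strict concavity gives $\|\Omega_\ell\|_2\le\rho/2$.

Every skew-Hermitian matrix is an orthogonal sum $A+X+A'$ of skew-Hermitian matrices, where $A$ commutes with
$E_0,\ldots,E_t$, $X$ is transversal, and $A'$ commutes with all $\Pi^0_{\ell s}$. At $(0,\Omega_\ell,0)$, the differential
of $(A,X,A')\mapsto e^Ae^Xe^{A'}$, translated to the identity, differs from this sum by $O(\rho)$ as an operator for the
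Frobenius norm. Hence it is onto. Conjugating $\Pi^0$ by $e^Ae^Xe^{A'}$ with $\|X\|_2\le\rho$ gives a point of $\cT$.
This holds in every mode, so $\cT$ contains a neighborhood of $\Pi$, and $\Pi$ is a local maximizer.

The retained fraction follows from \eqref{eq:F}. By stationarity,
$[H_{\ell1}P_{\ell1},\ldots,H_{\ell t}P_{\ell t}]=P_\ell\Lambda_\ell$ with $\Lambda_\ell$ Hermitian. By \eqref{eq:Hs},
$\Lambda_\ell=(d^{1-m}+\eta^2)I+O(\rho)+o(1)\succ0$. So $P_\ell$ is the unique orthonormal polar factor of the partial
gradient, and it is fixed by NPDo.

For item (a), use a cycle of length $2t$. For item (b), use the incidence graph of the projective plane of order $q$,
and note that $(q+1)^2>t$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We studied \ptbd\ for a fixed number of Gaussian blocks whose common size grows in proportion to the dimension. For noise
levels bounded away from zero and of smaller order than $b^{(m-2)/4}$, with high probability all second-order points of
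the sequential problems lie near true blocks. Shifted NPDo from a random start then recovers the whole decomposition, and
no method can do so for noise of larger order. For a fixed positive noise level, even $b$, and $t\ge3$, the joint problem on
the same tensors has spurious local maximizers. In this regime, extracting one block at a time has a guarantee that
extracting all blocks at once lacks.

The results are asymptotic in $b$ and do not cover the small blocks in the experiments of \cite{liwy:2026}. We have not
bounded the number of NPDo sweeps, or the probability that the joint iteration reaches a spurious maximizer from a random
start. Sequential recovery for $\eta\to0$ and the joint problem with $t=2<r$ also remain open.

\end{document}
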